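# Echo-Driven Time Sharing in Integrated Sensing and Communication Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a message over a state-dependent discrete memoryless channel and estimates the states from its echoes, under a fixed average error probability and an expected distortion constraint. We ask what is gained if the echo decides when to stop communicating and only sense. We assume a unique, nondegenerate capacity-achieving input law with positive dispersion $V$, whose letters do not all sense equally well. Full capacity is then achievable on an interval of distortions below the distortion of that input law. Inside this interval, echo-driven time sharing is second-order optimal among all feedback codes, and a Brownian optimal stopping problem gives the second-order coefficient. There, with a perfect echo, the third-order term of the logarithmic code size is positive and of order $n^{1/4}$ up to logarithmic factors. At the lower end of the interval, the backoff from capacity is $(1+o(1))\sqrt{Vn\log n/2}$, whatever the quality of the echo.

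## I. Introduction

In integrated sensing and communication (ISAC), one waveform both carries data and probes the environment. For memoryless states and vanishing error probability, the tradeoff between the two tasks was found in [2], [3]. It depends only on the input distribution, and the encoder has no use for the echo.

Nikbakht, Wigger, Shamai and Poor [1] studied this model at a fixed error probability $\epsilon$. They compared a joint design with time-sharing baselines that reserve a fixed fraction $\gamma$ of the block for sensing, and found the joint design superior. However, the echo also tells the transmitter how its packet is faring, and the rest of a doomed packet could be spent on sensing. This suggests letting the echo choose $\gamma$.

We analyze this idea for the regular channels of Definition 2, over the range of distortions at which the rate can tend to the unconstrained capacity. In the interior of that range, no feedback code has a better second-order term than a standard random code that is abandoned at a well-chosen time. Where the distortion constraint matters, an echo that reveals any positive share of the dispersion strictly improves this term. With a perfect echo the next term is $n^{1/4+o(1)}$, rather than logarithmic. We also find the second-order term at the endpoint of the range.

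The closest earlier results concern expected power constraints on Gaussian channels. Sacrificing a fraction of the messages at time zero increases the first-order rate [4], and the next term was studied without feedback in [5] and with feedback in [6]. Extra power always helps on those channels, so the saturated range treated here does not arise. Wagner, Shende and Altuğ [7] related feedback codes to controlled diffusions. They showed that, without a cost constraint, feedback gives no second-order gain when the optimal input is unique and $V>0$. Mahmood and Wagner [8] obtained a gain under mean and variance cost constraints. Our converse takes the use of martingale embedding from [7] and mixtures of output laws from [9]. Stopping for futility is familiar from clinical trials [10], [11].

## II. Problem Setup

We use the model of [1], with finite alphabets. The states $S_t$ are i.i.d. with law $P_S$, and the message $M$ is uniform on $\{1,\dots,\mathsf M\}$. At time $t$ the transmitter sends $X_t=f_t(M,Z^{t-1})$. The output $Y_t$ and the echo $Z_t$ are drawn from $W(\cdot,\cdot|X_t,S_t)$. The receiver forms $\hat M=g(Y^n)$ and the transmitter forms $\hat S^n=h(X^n,Z^n)$.

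**Definition 1.** For a bounded distortion function $d$, let $\mathsf M^*(n,\epsilon,\mathsf D)$ be the largest $\mathsf M$ for which some code satisfies
$$
\mathbb P[\hat M\ne M]\le\epsilon,\qquad \frac1n\sum_{t=1}^n\mathbb E[d(S_t,\hat S_t)]\le\mathsf D .
$$

Throughout, $\epsilon\in(0,1)$ and $\mathsf D$ are fixed, $n$ is sufficiently large, logarithms are natural, and $L:=\log n$. The positive constants $K$ (large) and $\kappa$ (small) do not depend on $n$ or on the code, and may change between occurrences. "W.h.p." means outside an event of probability at most $K/n$. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\mathbb Q=1-\Phi$.

## III. Optimal Estimator

By [3, Lemma 1], the symbolwise Bayes estimator is optimal for every encoder. Its distortion is $\frac1n\sum_t\mathbb E[c(X_t)]$, where
$$
c(x):=\sum_z\min_{\hat s}\sum_sP_S(s)W(z|x,s)\,d(s,\hat s).
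$$
We therefore need only $c$ and the state-averaged law $W(y,z|x)$.

Let $C$ be the capacity of $W(y|x)$, with optimal input law $P^*$ and output law $P_Y^*$. Define
$$
i(x;y):=\log\frac{W(y|x)}{P_Y^*(y)},\qquad \mu(x):=\mathbb E[i(X;Y)|X=x],\qquad V:=\operatorname{Var}_{P^*}[i(X;Y)].
$$
Recall that $\mu\le C$, with equality on the support $\mathcal X^*$ of $P^*$.

**Definition 2.** The channel is *regular* if $P^*$ is unique, $\mu<C$ outside $\mathcal X^*$, $V>0$, and $c$ is not constant on $\mathcal X^*$.

Every binary-input channel with $V>0$ and $c(0)\ne c(1)$ is regular. **We assume regularity from now on.**

Put $\mathsf D_{\min}:=\min_xc(x)$ and $\mathsf D_{\rm comm}:=\mathbb E_{P^*}[c(X)]$, and normalize:
$$
b(x):=\frac{c(x)-\mathsf D_{\min}}{\mathsf D_{\rm comm}-\mathsf D_{\min}},\qquad
\theta:=\frac{\mathsf D-\mathsf D_{\min}}{\mathsf D_{\rm comm}-\mathsf D_{\min}} .
$$
The distortion constraint says that the *cost* $\frac1n\sum_t\mathbb E[b(X_t)]$ is at most $\theta$. The law $P^*$ has cost $1$, and a best sensing letter $x_0$ has cost $0$.

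For small $u>0$, moving mass between two letters of $\mathcal X^*$ with different costs gives a law $P_u$ with
$$
\mathbb E_{P_u}[b(X)]=1-u,\qquad I(P_u)=C-D(P_uW\|P_Y^*)\ge C-Ku^2. \tag{1}
$$

## IV. Main Results

Split the information density as $i(X;Y)=\mu(X)+\xi+\eta$, where
$$
\xi:=\mathbb E[i(X;Y)|X,Z]-\mu(X).
$$
The transmitter observes $\xi$ but not $\eta$. Under $P^*$, let $V_e:=\mathbb E[\xi^2]$ and $V_h:=\mathbb E[\eta^2]$, so that $V=V_e+V_h$. The share of the dispersion revealed by the echo is
$$
\rho:=V_e/V\in[0,1].
$$
A perfect echo $Z=Y$ has $\rho=1$.

A *rule* is a stopping time $\tau\in[0,1]$ of a filtration $(\mathcal F_t)$ that carries a standard Brownian motion $B$. Randomization through $\mathcal F_0$ is allowed. Let $G$ be standard normal and independent of $\mathcal F_1$, and define
$$
U:=\sqrt\rho\,B_1+\sqrt{1-\rho}\,G,\qquad
F(r,\theta):=\sup_{\mathbb E[\tau]\le\theta}\mathbb P[\tau=1,\ U\ge-r]. \tag{2}
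$$
We call the event in (2) *success*. The transmitter will communicate for a fraction $\tau$ of the block and then send $x_0$.

**Lemma 1.** $F$ is nondecreasing and $1$-Lipschitz in each argument. For $1-\epsilon<\theta\le1$, the equation $F(r,\theta)=1-\epsilon$ has a unique solution $r^*=r_\rho(\epsilon,\theta)$. For all small $\delta>0$,
$$
F(r^*+\delta,\theta)\ge1-\epsilon+\kappa\delta,\qquad F(r^*-\delta,\theta)\le1-\epsilon-\kappa\delta. \tag{3}
$$
If also $\theta<1$, then $r^*>\mathbb Q^{-1}(\epsilon)$ and
$$
F(r^*,\theta+\delta)\ge1-\epsilon+\kappa\delta. \tag{4}
$$

*Proof:* See Appendix C. ∎

**Theorem 1 (Achievability Bound).** Consider a regular channel and $1-\epsilon<\theta\le1$.

(a) Echo-driven time sharing achieves
$$
\log\mathsf M^*\ge nC-\sqrt{nV}\,r^*-Kn^{1/6}\log n .
$$

(b) If $\rho=1$ and $\theta<1$, then
$$
\log\mathsf M^*\ge nC-\sqrt{nV}\,r^*+\kappa\,n^{1/4}(\log n)^{-1/2}.
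$$

*Proof:* See Section VI. ∎

**Theorem 2 (Converse Bound).** For a regular channel and $1-\epsilon<\theta\le1$,
$$
\log\mathsf M^*\le nC-\sqrt{nV}\,r^*+Kn^{1/4}(\log n)^{5/4}.
$$
If $0\le\theta<1-\epsilon$, then $\limsup_n\frac1n\log\mathsf M^*<C$.

*Proof:* See Appendix A. ∎

**Proposition 1.** For a regular channel and $1-\epsilon<\theta\le1$, the largest achievable rate is
$$
\frac1n\log\mathsf M^*=C-\sqrt{\frac Vn}\;r_\rho(\epsilon,\theta)+O\!\left(\frac{(\log n)^{5/4}}{n^{3/4}}\right).
$$
If $\rho=1$ and $\theta<1$, the remainder is positive and equals $n^{-3/4+o(1)}$.

*Proof:* Combine Theorems 1 and 2. ∎

**Theorem 3 (Endpoint).** For a regular channel, $\theta=1-\epsilon$ and every $\rho\in[0,1]$,
$$
\log\mathsf M^*=nC-(1+o(1))\sqrt{\tfrac12Vn\log n}.
$$

*Proof:* See Appendix B. ∎

**Remark 1.** The expansion in [1, Proposition 1] has limit $C(\mathsf D):=\max\{I(P):\mathbb E_P[c(X)]\le\mathsf D\}$, which is below $C$ when $\theta<1$. It therefore cannot hold for $1-\epsilon\le\theta<1$. The converse in [1] treats the inputs as i.i.d., which an expected distortion constraint does not enforce. At first order, this is the effect known from [4].

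**Remark 2.** The coefficient can be computed by backward induction. Restricting $\tau$ to multiples of $1/k$ lowers $F$ by at most $1/k$, by rounding $\tau$ up and using the Lipschitz bound. The restricted value is concave and $1$-Lipschitz in $\theta$. By Lagrange duality it equals $\min_{0\le\ell\le1}[\ell\theta+\psi_0(r)]$, where
$$
\psi_k(x)=\mathbb P[x+\sqrt{1-\rho}\,G\ge0],\qquad
\psi_j(x)=\max\{0,\ \mathbb E[\psi_{j+1}(x+\sqrt{\rho/k}\,G)]-\ell/k\}.
$$
Each $\psi_j$ is nondecreasing. For each price $\ell$, it is thus optimal to stop when the observed margin falls below a time-dependent threshold.

## V. Comparisons and Examples

### A. Time-Sharing Schemes

For $\theta<1$, the joint design and the fixed time-sharing schemes of [1] have limiting rate at most $C(\mathsf D)<C$. A stronger baseline is the best encoder that ignores the echo. Our proofs use the sensing task only through $b$, so this baseline is given by Proposition 1 with $\rho=0$.

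**Proposition 2.** Let $1-\epsilon<\theta<1$, and let $\gamma:=1-\theta$ be the mean fraction of the block given to sensing.

(a) For every $\rho>0$,
$$
\mathbb Q^{-1}(\epsilon)<r_\rho(\epsilon,\theta)<r_0(\epsilon,\theta)=\Phi^{-1}\!\Big(\frac{1-\epsilon}{\theta}\Big).
$$

(b) Let $J_\epsilon:=\frac12\mathbb E[(G-\mathbb Q^{-1}(\epsilon))_+^2]$. As $\gamma\downarrow0$,
$$
r_\rho(\epsilon,1-\gamma)-\mathbb Q^{-1}(\epsilon)=
\begin{cases}
\gamma^{1/(1-\rho)+o(1)},&\rho<1,\\[2pt]
\exp\{-(J_\epsilon+o(1))/\gamma\},&\rho=1.
\end{cases}
$$

*Proof:* See Appendix C. ∎

Thus the second-order price of a small improvement in sensing is linear in $\gamma$ if the echo is ignored. It is a higher power of $\gamma$ if $0<\rho<1$, and smaller than every power if the echo is perfect.

### B. Binary Channel with Multiplicative Bernoulli State

The example of [1] has $Y=Z=SX$, with $S\sim\text{Bernoulli}(q)$, $0<q<1$, and Hamming distortion. Here $c(1)=0$ and $c(0)=\min\{q,1-q\}$. The channel is regular and $\rho=1$.

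For $q=0.4$ and $\epsilon=0.05$, one has $\mathsf D_{\rm comm}\approx0.2432$. The full capacity of about $0.246$ bits remains achievable down to $\mathsf D=0.95\,\mathsf D_{\rm comm}\approx0.2311$. Strictly between these two distortions, the third-order term of $\log\mathsf M^*$ is $n^{1/4+o(1)}$.

If each echo is instead erased independently with probability $p\in(0,1)$, the channel stays regular and $\rho=1-p$. The price in Proposition 2(b) is then $\gamma^{1/p+o(1)}$.

## VI. Proof of Theorem 1

### A. Codebook Generation

Each message receives an independent *seed*. It consists of a word with i.i.d. $P^*$ entries and a supply of independent uniform variables. In Subsection G the seed also contains a second word with a different product law. The *score* of a word is its information density with $Y^n$, computed under that word's own product law.

### B. Encoding

Let $\delta_n:=n^{-1/3}L$, $k:=\lceil1/\delta_n\rceil$ and $t_j:=\lfloor jn/k\rfloor/n$. Fix a rule and round $\tau$ up to the grid $\{t_j\}$. This adds at most $2\delta_n$ to $\mathbb E[\tau]$ and can only enlarge the success event.

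The rounded rule can be run causally on the $k$ increments of $B$. At $t_j$, stop with the conditional probability of $\{\tau=t_j\}$ given $\{\tau\ge t_j\}$ and the first $j$ increments. Later increments are independent of $\mathcal F_{t_j}$, so this reproduces the joint law of $\tau$ and all the increments.

Let $A_j$ be the sum of $\xi_t$ over $nt_{j-1}<t\le nt_j$ in an uninterrupted transmission of the word. The summands are i.i.d., centered and bounded. By the Komlós–Major–Tusnády theorem [12], $A_j$ can be coupled with a centered Gaussian $\Gamma_j$ of the same variance so that
$$
\mathbb P[|A_j-\Gamma_j|>KL+x]\le Ke^{-\kappa x},\qquad x\ge0. \tag{5}
$$

The encoder starts sending its word. After block $j$ it computes $A_j$ and uses its seed to draw $\Gamma_j$ from the conditional law given $A_j$. It feeds $\Gamma_j/\sqrt{nV_e}$ to the rule as the next increment of $B$. (If $\rho=0$, the seed alone supplies the increments.) Once the rule stops, the encoder sends $x_0$ for the rest of the block.

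### C. Estimation

The estimator of Section III is applied to all $n$ symbols.

### D. Decoding

The receiver looks for a unique message having a word of score at least $\log\mathsf M+L$. It need not know $\tau$.

**Lemma 2.** Suppose that each seed has at most two words, that the inputs depend only on the transmitted seed and the echoes, and that $\log\mathsf M\ge nC/2$. Suppose that, averaged over the seed, the cost is at most $\theta-1/n$ and the transmitted message passes the test with probability at least $1-\epsilon+3/n$. Then $\mathsf M^*\ge\mathsf M$.

*Proof:* A word of another message is independent of $Y^n$, and the exponential of its score has mean $1$. It passes with probability at most $1/(n\mathsf M)$. The mean error probability is thus at most $\epsilon-1/n$. By Markov's inequality, the random code has error probability at most $\epsilon$ with probability at least $1/n$.

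The cost of the code is an average of $\mathsf M$ bounded i.i.d. variables. By Hoeffding's inequality it exceeds $\theta$ with probability at most $e^{-\kappa\mathsf M/n^2}<1/n$. Hence some choice of seeds meets both constraints. ∎

### E. Error Analysis

On $\{\tau=1\}$ the transmitted word has score $nC+\sum_jA_j+\sum_t\eta_t$. The differences $A_j-\Gamma_j$ are independent and centered. By (5) and Bernstein's inequality, w.h.p.,
$$
\max_{j\le k}\Big|\sum_{l\le j}A_l-\sqrt{nV_e}\,B_{t_j}\Big|\le KL\sqrt{kL}\le K\sqrt n\,\delta_n. \tag{6}
$$

If $V_h=0$, then $\sum_t\eta_t=0$. Otherwise, condition on the seed and the echoes of the uninterrupted transmission. The $\eta_t$ are then independent, centered and bounded, and w.h.p. their variances sum to $nV_h+O(\sqrt{nL})$. By the Berry–Esseen theorem, the conditional distribution function of their sum is within $K\sqrt{L/n}$ of that of $\sqrt{nV_h}\,G$. In both cases,
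$$
\mathbb P\big[\text{score}\ge nC-\sqrt{nV}(r+K\delta_n)\big]\ge\mathbb P[\tau=1,\ U\ge-r]-K\delta_n. \tag{7}
$$

### F. Expected Distortion

The decision to send block $j$ is independent of the symbols in that block, so the cost equals $\mathbb E[\tau]$.

Take $r=r^*+K'\delta_n$. By Lemma 1, $F(r,\theta-3\delta_n)\ge1-\epsilon+(\kappa K'-3)\delta_n$. Start from a rule within $\delta_n$ of this supremum, and choose $\log\mathsf M+L$ to be the threshold in (7), rounding $\mathsf M$ down. For $K'$ large, Lemma 2 applies. This proves (a).

### G. A Second Waveform for Part (b)

Let $\rho=1$ and $\theta<1$. A transmitter that is safely ahead near the end of the block can spend its surplus on a waveform that senses better. Set
$$
g_0:=\frac{1-\epsilon}3,\qquad u:=n^{-1/4}\sqrt L,\qquad \Delta_n:=\frac{\lambda(1-\epsilon)}{4}\,n^{-1/4}L^{-1/2}.
$$
Let $t_*$ be a grid point with $\lambda/L\le1-t_*\le2\lambda/L$. Choose the constant $\lambda>0$ so small that:

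1. $\mathbb P[|B_1-B_{t_*}|>g_0]\le1/n$;
2. $n(1-t_*)$ symbols drawn i.i.d. from $P_u$ have total information density at least $n(1-t_*)C-2g_0\sqrt{nV}$, except with probability $1/n$.

The second condition can be met by (1) and Hoeffding's inequality, since $n(1-t_*)u^2\le2\lambda\sqrt n$.

Note that $\delta_n=o(\Delta_n)$. By (4) and the Lipschitz bound, for $r=r^*-\kappa\Delta_n$ there is a grid rule with $\mathbb E[\tau]\le\theta':=\theta+\Delta_n+2\delta_n$ and success probability $p\ge1-\epsilon+\kappa\Delta_n$. Define
$$
\mathcal E:=\{\tau>t_*,\ r+B_{t_*}\ge2g_0\}.
$$

We may assume that $\tau=1$ on $\mathcal E$. Indeed, let $\pi:=\mathbb P[\mathcal E,\tau<1]$. Setting $\tau=1$ on $\mathcal E$ adds at most $\pi$ to $\mathbb E[\tau]$ and at least $\pi-1/n$ to $p$. Now also stop at time zero, independently, with probability $\pi/(\theta'+\pi)$. This restores $\mathbb E[\tau]\le\theta'$, and since $p\le\theta'$, the success probability remains at least $p-1/n$. For the resulting rule,
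$$
\mathbb P[\mathcal E]\ge\mathbb P[\tau=1,\ r+B_1\ge3g_0]-\frac1n\ge1-\epsilon-\frac{3g_0}{\sqrt{2\pi}}-\frac1n\ge\frac{1-\epsilon}2 .
$$

Give each seed a second word, which agrees with the first up to time $nt_*$ and continues with fresh i.i.d. $P_u$ symbols. On $\mathcal E$ the encoder switches to this word. By (6) and condition 2, on $\mathcal E$ its score is w.h.p. at least $nC-\sqrt{nV}(r+K\delta_n)$. Hence (7) holds for the better of the two scores. The cost is at most
$$
\theta'-u(1-t_*)\mathbb P[\mathcal E]\le\theta'-2\Delta_n\le\theta-1/n .
$$
Lemma 2 gives $\log\mathsf M^*\ge nC-\sqrt{nV}(r^*-\kappa\Delta_n+K\delta_n)$, which proves (b). ∎

## VII. Conclusions

For regular channels and $1-\epsilon<\theta<1$, time sharing is second-order optimal once the echo chooses the switching time. The echo enters the second-order coefficient only through $\rho$, and it has no second-order effect at $\theta=1-\epsilon$.

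The results are asymptotic, and this range of distortions has relative width $\epsilon$. For $\rho=1$, our bounds on the third-order term differ by a factor of order $(\log n)^{7/4}$. We have not determined that term for $\rho<1$.

## Appendix A: Proof of Theorem 2

Let $\mathcal H_t$ be generated by $(M,Z^t)$. Then $X_t$ is $\mathcal H_{t-1}$-measurable, and the $\xi_t$ are bounded martingale differences. Given $\mathcal H_n$, the $Y_t$ are independent with laws $W(\cdot|X_t,Z_t)$, so the $\eta_t$ are conditionally independent and centered. For an interval $I\subseteq\{1,\dots,n\}$, let $P_I$ and $R_I$ be the types of the inputs and outputs on $I$.

### 1) Every good code contains a stopping time

**Lemma 3.** Consider a code that meets both constraints and has $\log\mathsf M\ge nC-A$, where $A\ge\sqrt{nL}$. Let $a:=K_1\sqrt A$, with $K_1$ a large constant. Let $\sigma$ be the largest $t\le n$ such that at most $a^2$ of $X_1,\dots,X_t$ lie outside $\mathcal X^*$ and
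$$
|I|\,\|P_I-P^*\|_1\le a\sqrt{|I|}\quad\text{for all intervals }I\subseteq\{1,\dots,t\}. \tag{8}
$$
Then $\{\sigma\ge t\}\in\mathcal H_{t-1}$ and
$$
\mathbb E[\sigma]/n\le\theta+Ka/\sqrt n. \tag{9}
$$
Moreover, w.h.p., correct decoding implies
$$
\sigma=n\quad\text{and}\quad\sum_t(\xi_t+\eta_t)\ge\log\mathsf M-nC-KL. \tag{10}
$$
The constants do not depend on $A$.

*Proof:* The measurability is clear. Inequality (9) holds because $b\ge0$ and, by (8), $\sum_{t\le\sigma}b(X_t)\ge\sigma-Ka\sqrt n$.

For each interval $I$ and each output type $R$ of length $|I|$, form the product law equal to $R$ on $I$ and to $P_Y^*$ elsewhere. Let $\tilde P$ be the average of these polynomially many laws. Then
$$
\log\tilde P(Y^n)\ge\sum_t\log P_Y^*(Y_t)+\max_I|I|\,D(R_I\|P_Y^*)-KL .
$$
For fixed $m$ and $y^n$, the product $\prod_tW(z_t|f_t(m,z^{t-1}),y_t)$ sums to $1$ over $z^n$. Since the decoding sets are disjoint,
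$$
\mathbb P\Big[\hat M=M,\ \prod_tW(Y_t|X_t)\le\tfrac{\mathsf M}{n}\tilde P(Y^n)\Big]\le\frac1n .
$$
So, w.h.p., correct decoding implies
$$
\sum_t(\xi_t+\eta_t)\ge\log\mathsf M-nC+\sum_t\big(C-\mu(X_t)\big)+\max_I|I|\,D(R_I\|P_Y^*)-KL. \tag{11}
$$
This gives the second part of (10).

By Azuma's inequality, w.h.p. the left side of (11) is at most $K\sqrt{nL}$ and $\|R_I-P_IW\|_1\le K\sqrt{L/|I|}$ for all $I$. Then (11) allows at most $KA$ inputs outside $\mathcal X^*$. With Pinsker's inequality it also gives $|I|\,\|P_IW-P_Y^*\|_1^2\le KA$ for all $I$.

The rows $W(\cdot|x)$, $x\in\mathcal X^*$, are linearly independent, since a linear relation would perturb $P^*$ into another optimal input. Hence every input law $P$ satisfies
$$
\|P-P^*\|_1\le K\big(\|PW-P_Y^*\|_1+P(\mathcal X\setminus\mathcal X^*)\big).
$$
Thus $|I|\,\|P_I-P^*\|_1^2\le KA$ for all $I$, and $\sigma=n$ if $K_1$ is large. ∎

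Taking $A=\delta n$ in (9) and (10) gives $1-\epsilon\le\theta+K\sqrt\delta+K/n$. This proves the last assertion of Theorem 2.

For the main bound, write $\log\mathsf M=nC-r\sqrt{nV}$. We may assume $r\le r^*$, so Lemma 3 applies with $A=\sqrt{nL}$ and $a=K_1(nL)^{1/4}$. We will construct a rule such that
$$
\mathbb E[\tau]\le\theta+Ka/\sqrt n \tag{12}
$$
and, w.h.p.,
$$
\sigma=n\ \Longrightarrow\ \tau=1\ \text{ and }\ \Big|\sum_t\xi_t-\sqrt{nV_e}\,B_1\Big|\le KaL. \tag{13}
$$

If $V_e=0$, then $\xi_t=0$ whenever $X_t\in\mathcal X^*$. Freedman's inequality gives $|\sum_{t\le\sigma}\xi_t|\le Ka\sqrt L$ w.h.p. We take $\tau=\sigma/n$ as an $\mathcal F_0$-measurable variable, independent of $B$. In the next two steps we assume $V_e>0$.

### 2) Correcting the variance

Let $v(x):=\mathbb E[\xi^2|X=x]$. Within (8), the encoder can still change $\sum_tv(X_t)$ by about $n^{3/4}$, so a direct embedding would have an error of about $n^{3/8}$. We remove this freedom by slightly reweighting the increments.

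Split $\{1,\dots,n\}$ into $J\le KL$ consecutive blocks $I_j$ with lengths
$$
m_{j+1}\le m_j\le6m_{j+1},\qquad m_J=\lceil K_2a^2\rceil .
$$
Such blocks are obtained by doubling backwards from the end and adding the remainder to the first block. Starting from $e_0=0$, and up to time $\sigma$, define positive weights $w_j$ by
$$
w_j^2:=1-\frac{e_{j-1}}{V_em_j},\qquad e_j:=w_j^2\sum_{t\in I_j}\big(v(X_t)-V_e\big).
$$
If $w_j^2\le2$, then (8) gives $|e_j|\le Ka\sqrt{m_j}$. By induction, for $K_2$ large,
$$
|w_j^2-1|\le Ka/\sqrt{m_j}\le\tfrac12. \tag{14}
$$

Set $\omega_t:=w_j$ for $t\in I_j$ with $t\le\sigma$, and $\omega_t:=0$ for $t>\sigma$. These weights are predictable. Let $\Theta:=\sum_t\omega_t^2v(X_t)$. A completed block contributes $V_em_j+e_j-e_{j-1}$ to $\Theta$. Telescoping, and applying (8) and (14) to an unfinished block, gives
$$
|\Theta-V_e\sigma|\le Ka\sqrt n,\qquad\text{and}\qquad|\Theta-nV_e|=|e_J|\le Ka^2\ \text{ if }\sigma=n. \tag{15}
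$$
By (14), the martingale $\sum_{t\le\sigma}(\omega_t-1)\xi_t$ has increments at most $Ka/\sqrt{m_j}$ in block $j$. The squares of these bounds sum to at most $Ka^2J$. By Azuma's inequality, w.h.p.,
$$
\Big|\sum_{t\le\sigma}(\omega_t-1)\xi_t\Big|\le KaL. \tag{16}
$$

### 3) Embedding

We generate $(M,Z^n)$ from a Brownian motion $\tilde B$ by Skorokhod's construction. The message and all auxiliary randomness are independent of $\tilde B$ and are placed in the initial $\sigma$-field.

Given the past, the law of $\omega_t\xi_t$ is centered and finitely supported, so it is a mixture of centered laws on at most two points. Draw one of them, and run $\tilde B$ until its increment hits one of the points. Then draw $Z_t$ from its conditional law given this value of $\omega_t\xi_t$.

After $n$ steps we reach a stopping time $T$ with $\tilde B_T=\sum_t\omega_t\xi_t$. Given the earlier steps, step $t$ has mean duration $\omega_t^2v(X_t)$. Its duration is dominated by the exit time of a fixed interval, which has an exponential tail. Bernstein's inequality for martingales gives $|T-\Theta|\le K\sqrt{nL}\le Ka^2$ w.h.p.

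With $K_3$ large, define
$$
B_s:=\frac{\tilde B_{nV_es}}{\sqrt{nV_e}},\qquad\tau:=\min\Big\{1,\frac{T+K_3a^2}{nV_e}\Big\}.
$$
This is a rule, and (12) follows from (9) and (15). If $\sigma=n$, then w.h.p. $|T-nV_e|\le K_3a^2$. In that case $\tau=1$, and the Brownian maximal inequality gives $|\tilde B_T-\tilde B_{nV_e}|\le Ka\sqrt L$ w.h.p. Together with (16), this proves (13).

### 4) The unobserved part

Condition on everything generated so far, and draw $Y^n$ from its conditional law given $(M,Z^n)$. Suppose $\sigma=n$.

- If $V_h=0$, at most $a^2$ of the $\eta_t$ can be nonzero, so $|\sum_t\eta_t|\le Ka\sqrt L$ w.h.p.
- If $V_h>0$, then by (8) and Azuma's inequality the conditional variance of $\sum_t\eta_t$ is w.h.p. $nV_h+O(a\sqrt n)$. By the Berry–Esseen theorem, its conditional distribution function is within $Ka/\sqrt n$ of that of $\sqrt{nV_h}\,G$.

Combining this with (10), (12), (13) and the Lipschitz bounds,
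$$
1-\epsilon\le\mathbb P\Big[\tau=1,\ U\ge-r-\frac{KaL}{\sqrt n}\Big]+\frac{Ka}{\sqrt n}\le F(r,\theta)+\frac{KaL}{\sqrt n}.
$$
By (3) and monotonicity, $r\ge r^*-KaL/\sqrt n$. Since $aL=K_1n^{1/4}L^{5/4}$, the theorem follows. ∎

## Appendix B: Proof of Theorem 3

*Achievability.* Let $u=n^{-1/4}$, and give each seed one word with i.i.d. $P_u$ entries. With probability $\theta(1+u)$, decided by the seed, send the word. Otherwise send $x_0$ throughout. The cost is $\theta(1-u^2)\le\theta-1/n$.

Under $P_u$ the information density has variance $V_u=V+O(u)$. Choose $\log\mathsf M+L=nI(P_u)-\sqrt{nV_uL/2}$, rounding $\mathsf M$ down. By the Berry–Esseen theorem, a transmitted word fails the test with probability at most $\mathbb Q(\sqrt{L/2})+K/\sqrt n=o(u)$. The message thus passes with probability at least $\theta(1+u)(1-o(u))\ge1-\epsilon+3/n$. Lemma 2 and (1) give
$$
\log\mathsf M^*\ge nC-\sqrt{nVL/2}-K\sqrt n .
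$$

*Converse.* Suppose that $\log\mathsf M\ge nC-\lambda\sqrt{nVL}$ for infinitely many $n$, where $0<\lambda<1/\sqrt2$. Fix $s\in(0,1)$ with $\lambda^2/(2(1-s))<1/4$, and let $n_0=\lceil sn\rceil$. Apply Lemma 3 with $A=K\sqrt{nL}$. By (10), correctly decoded transmissions contribute at least $1-\epsilon-K/n$ to $\mathbb E[\sigma]/n$. Since $\theta=1-\epsilon$, (9) gives
$$
\mathbb P[\sigma\ge n_0,\ \hat M\ne M]\le\frac{Ka}{s\sqrt n}=n^{-1/4+o(1)}. \tag{17}
$$

For $K_4$ large, Chebyshev's inequality shows that
$$
\mathcal E_0:=\Big\{\sigma\ge n_0,\ \sum_{t\le n_0}(\xi_t+\eta_t)\le K_4\sqrt n\Big\}
$$
has probability at least $(1-\epsilon)/2$. After time $n_0$, generate the channel from independent i.i.d. lists of pairs $(Y,Z)$, one list per input letter, read in order. Let $\Sigma$ be the sum of $i(x;Y)-\mu(x)$ over the first $\lfloor(n-n_0)P^*(x)\rfloor$ entries of each list. Then $\Sigma$ is independent of $\mathcal E_0$ and has variance $(1-s)nV+O(1)$.

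If $\sigma=n$, then by (8) the numbers of entries actually read differ from these by at most $a\sqrt n+1$. By Hoeffding's maximal inequality, w.h.p. $\sum_{t>n_0}(\xi_t+\eta_t)$ is then within $K(aL\sqrt n)^{1/2}=o(\sqrt n)$ of $\Sigma$. So by (10), w.h.p. decoding fails on
$$
\mathcal E_0\cap\{\Sigma\le-\lambda\sqrt{nVL}-2K_4\sqrt n\}.
$$
By the Berry–Esseen theorem this event has probability $n^{-\lambda^2/(2(1-s))+o(1)}$, which contradicts (17). ∎

## Appendix C: Proofs of Lemma 1 and Proposition 2

### 1) Basic properties

Monotonicity is clear, and mixing rules shows that $F$ is concave in $\theta$. It is $1$-Lipschitz in $r$ because $U$ is standard normal. Also $F(r,\theta)\le\theta$, since $\mathbb P[\tau=1]\le\mathbb E[\tau]$. Stopping at time zero with probability $\delta/(\theta+\delta)$ gives
$$
F(r,\theta)\ge\frac{\theta}{\theta+\delta}F(r,\theta+\delta)\ge F(r,\theta+\delta)-\delta .
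$$
For $\theta\le1$ we have $\theta\Phi(r)\le F(r,\theta)\le\Phi(r)$. A solution $r^*$ therefore exists when $\theta>1-\epsilon$.

### 2) Growth in $r$

Let $r$ be near a solution. Take a rule with $\mathbb E[\tau]\le\theta$ whose success probability $p$ is close to $F(r,\theta)$. Then $p$ is bounded away from $0$ and $\theta$.

If $\rho<1$, then $\mathbb P[\tau=1,|B_1|\le K]\ge p/2$. Conditioning on $\mathcal F_1$ shows that increasing $r$ by a small $\delta$ adds at least $\kappa\delta$ to the success probability.

If $\rho=1$, let $\mathcal A$ be the success event and $N_t:=\mathbb P[\mathcal A|\mathcal F_t]$. By the Kunita–Watanabe decomposition, $d\langle N,B\rangle_t=\zeta_t\,dt$ with $\mathbb E\int_0^1\zeta_t^2dt\le1$. Let $T$ be the first time at which $\int_0^t\zeta_s^2ds$ reaches a constant $H^2$, capped at $1$. Then $\mathbb P[T<1]\le H^{-2}$.

Let $\tilde{\mathbb P}$ have density $(1+\delta N_T)/(1+\delta p)$. By Girsanov's theorem,
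$$
B'_t:=B_t-\int_0^{t\wedge T}\frac{\delta\zeta_s}{1+\delta N_{s-}}\,ds
$$
is a $\tilde{\mathbb P}$-Brownian motion, and $|B'_1-B_1|\le\delta H$. Thus $\mathcal A$ implies success for $B'$ with margin $r+\delta H$. Moreover,
$$
\tilde{\mathbb P}[\mathcal A]\ge\frac{p+\delta(p-H^{-2})}{1+\delta p},\qquad
\tilde{\mathbb E}[\tau]\le\tilde\theta:=\frac{\theta+\delta p}{1+\delta p}.
$$
Since $\tilde\theta\ge\theta$, we may stop at time zero with probability $1-\theta/\tilde\theta$. This gives
$$
F(r+\delta H,\theta)\ge p+\delta\,\frac{p(\theta-p)-\theta H^{-2}}{\theta+\delta p}\ge p+\kappa\delta
$$
for $H$ large.

In both cases, letting $p\to F(r,\theta)$ gives linear growth, uniformly near the solution. This proves (3) and uniqueness.

### 3) Growth in $\theta$

For $0<\gamma<1$, let
$$
\Lambda(r,\gamma):=\Phi(r)-F(r,1-\gamma)=\inf_{\mathbb E[1-\tau]\ge\gamma}\mathbb P[\tau<1,\ U\ge-r].
$$
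Every rule in this infimum has $\mathbb P[\tau<1]\ge\gamma$. If $\rho<1$, then $\mathbb P[U\ge-r|\mathcal F_1]$ is a positive nondecreasing function of $B_1$. Hence
$$
\Lambda(r,\gamma)\ge\mathbb P[B_1\le-\mathbb Q^{-1}(\gamma),\ U\ge-r]>0. \tag{18}
$$

If $\rho=1$, fix $z>0$. On $\{\tau<1,\ r+B_\tau>-z\sqrt{1-\tau}\}$ we have $\mathbb P[U\ge-r|\mathcal F_\tau]\ge\mathbb Q(z)$. Off this event, $1-\tau\le(r+B_\tau)_-^2/z^2$. Optional stopping for the submartingale $(r+B_t)_-^2$ yields
$$
\gamma\le\frac{\mathbb E[(G-r)_+^2]}{z^2}+\frac{\Lambda(r,\gamma)}{\mathbb Q(z)}. \tag{19}
$$
Taking $z$ large shows again that $\Lambda>0$.

Hence $F(r^*,1)=\Phi(r^*)>1-\epsilon$ when $\theta<1$. This gives $r^*>\mathbb Q^{-1}(\epsilon)$, and (4) follows from concavity in $\theta$. Lemma 1 is proved. ∎

### 4) Proof of Proposition 2

(a) For $\rho=0$, $U$ is independent of $\tau$, so $F(r,\theta)=\theta\Phi(r)$. For $\rho>0$, stop at a small time $t$ if $B_t<z\sqrt t$, where $\Phi(z)=\gamma/(1-t)$, and otherwise continue to the end. Then $\mathbb E[\tau]=\theta$. By Taylor expansion the success probability is
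$$
\theta\Phi(r)+\sqrt{\rho t}\,\phi(r)\phi(z)+O(t),
$$
which exceeds $\theta\Phi(r)$ for small $t$. The lower bound on $r_\rho$ is in Lemma 1.

(b) By (a), $r^*\to\mathbb Q^{-1}(\epsilon)$ as $\gamma\downarrow0$. Since $\Phi(r^*)-(1-\epsilon)=\Lambda(r^*,\gamma)$, it suffices to estimate $\Lambda(r,\gamma)$ as $\gamma\downarrow0$ and $r\to\mathbb Q^{-1}(\epsilon)$.

Let $\rho<1$. For jointly normal standard variables $G',U$ with correlation $\sqrt{\rho'}<1$, and bounded $r$,
$$
\log\mathbb P[G'\le-x,\ U\ge-r]\sim-\frac{x^2}{2(1-\rho')}\qquad(x\to\infty).
$$
So (18) gives $\Lambda\ge\gamma^{1/(1-\rho)+o(1)}$. For the reverse bound, stop at a fixed $t<1$ if $B_t\le-\sqrt t\,\mathbb Q^{-1}(\gamma/(1-t))$. This gives $\Lambda\le\gamma^{1/(1-\rho t)+o(1)}$. Now let $t\uparrow1$.

Let $\rho=1$, and fix a small $\delta>0$. Taking $z^2=2(J_\epsilon+\delta)/\gamma$ in (19) gives
$$
\Lambda\ge\kappa\gamma\,\mathbb Q(z)=\exp\{-(J_\epsilon+\delta+o(1))/\gamma\},
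$$
where $\kappa$ depends on $\delta$ but not on $\gamma$.

For the reverse bound, use the curtailment rule of [10]: stop as soon as $r+B_t\le-z\sqrt{1-t}$. Then $\mathbb P[\tau<1,U\ge-r]\le\mathbb Q(z)$, and
$$
z^2\,\mathbb E[1-\tau]\ge z^2\!\int_0^1\mathbb P[r+B_{1-s}\le-z\sqrt s]\,ds=\int_0^z2y\,\mathbb P[r+B_{1-y^2/z^2}\le-y]\,dy .
$$
By Fatou's lemma, the right side has lower limit at least $2J_\epsilon$ as $z\to\infty$ and $r\to\mathbb Q^{-1}(\epsilon)$. So $z^2=2(J_\epsilon-\delta)/\gamma$ gives $\mathbb E[1-\tau]\ge\gamma$ for small $\gamma$, and $\Lambda\le\exp\{-(J_\epsilon-\delta)/\gamma\}$. Letting $\delta\downarrow0$ completes the proof. ∎

## References

[1] H. Nikbakht, M. Wigger, S. Shamai (Shitz), and H. V. Poor, "Integrated sensing and communication in the finite blocklength regime," arXiv:2401.15752, 2024.

[2] M. Kobayashi, G. Caire, and G. Kramer, "Joint state sensing and communication: Optimal tradeoff for a memoryless case," in *Proc. IEEE ISIT*, 2018.

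[3] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," arXiv:2107.14264.

[4] Y. Polyanskiy, "Channel coding: Non-asymptotic fundamental limits," Ph.D. dissertation, Princeton University, 2010, Sec. 4.3.3.

[5] W. Yang, G. Caire, G. Durisi, and Y. Polyanskiy, "Optimum power control at finite blocklength," arXiv:1406.5422.

[6] L. V. Truong, S. L. Fong, and V. Y. F. Tan, "On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities," arXiv:1512.05088.

[7] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," arXiv:1908.11428.

[8] A. Mahmood and A. B. Wagner, "Channel coding with mean and variance cost constraints," arXiv:2401.16417.

[9] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," arXiv:0801.2242.

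[10] K. K. G. Lan, R. Simon, and M. Halperin, "Stochastically curtailed tests in long-term clinical trials," *Sequential Analysis*, vol. 1, pp. 207–219, 1982.

[11] J. D. Eales and C. Jennison, "An improved method for deriving optimal one-sided group sequential tests," *Biometrika*, vol. 79, pp. 13–24, 1992.

[12] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. II," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, pp. 33–58, 1976.
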